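# Sharp Covering Numbers for Gaussian Kernels with Varying Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the covering numbers of the unit ball of a Gaussian reproducing kernel Hilbert space depend jointly on the kernel parameter $\sigma\ge1$ and the radius $\varepsilon\le1/4$. For every compact $X\subset\mathbb R^d$ with nonempty interior we prove upper and lower bounds on their logarithm that match up to constants depending only on $X$. We treat both the supremum norm and the worst empirical $L_2$-norm. In particular, the two covering number bounds of Scovel and Steinwart can be improved to $\sigma^{(1-p/2)d}\varepsilon^{-p}$ for $0<p<2$, and this power of $\sigma$ cannot be lowered. On the cube we also find the exact leading term as $\sigma^{d/2}\varepsilon\to0$, uniformly in $\sigma\ge 1$.

The main step is an explicit law for the eigenvalues $\lambda_n$ of $\exp(-\sigma^2(x-x')^2)$ on $[-1,1]$. As $n/\sigma\to\infty$, uniformly in $\sigma\ge1$,

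$$\log\frac1{\sigma\lambda_n}=(2+o(1))\,\sup_{h>0}\Bigl(nh-\frac{\sigma^2}{\sinh^{-2}h+\sinh^{-2}3h+\sinh^{-2}5h+\cdots}\Bigr).$$

We obtain it by solving a planar obstacle problem in closed form. The logarithmic small ball asymptotics of the squared exponential process on a cube follow, again uniformly in $\sigma\ge1$.

## 1 Introduction

A support vector machine with the Gaussian kernel $k_\sigma(x,x')=\exp(-\sigma^2|x-x'|^2)$ is usually analyzed with a parameter $\sigma$ that grows with the sample size. Its estimation error is then governed by covering numbers in a regime where both $\sigma$ and the radius $\varepsilon$ move. Scovel and Steinwart [16], see also [19], made this trade-off a basic ingredient of their fast rates. Let $B_\sigma$ be the unit ball of the reproducing kernel Hilbert space (RKHS) of $k_\sigma$ over the Euclidean unit ball $X\subset\mathbb R^d$. For $0<p<2$ and $\delta>0$, Theorems 2.15 and 9.1 of [16] state

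$$\sup_T\log\mathcal N(B_\sigma,\varepsilon,L_2(T))\le c\,\sigma^{(1-\frac p2)(1+\delta)d}\varepsilon^{-p},\qquad \log\mathcal N(B_\sigma,\varepsilon,C(X))\le c\,\sigma^{(1-\frac p4)d}\varepsilon^{-p}, \tag{1}$$

where $T$ runs through the samples. Their Theorem 10.2 turns any smaller power of $\sigma$ in the first bound into a faster learning rate. In this work we find out how far (1) can be improved.

Let us recall what else is known.

- For fixed $\sigma$, Zhou [23] bounded the log covering numbers by a multiple of $\log^{d+1}(1/\varepsilon)$. Kühn [12] showed that their order is $\log^{d+1}(1/\varepsilon)/(\log\log(1/\varepsilon))^d$. Results of this shape for entire functions go back to [10], and a spectral approach is given in [20].
- For growing $\sigma$, van der Vaart and van Zanten [21] proved the upper bound $\sigma^d\log^{d+1}(1/\varepsilon)$, up to a constant. Steinwart and Fischer [17] combined the factor $\sigma^d$ with Kühn's order and gave explicit constants. These are the best joint upper bounds for small $\varepsilon$ known to us.
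- For heat kernels on compact manifolds, Castillo, Kerkyacharian and Picard [5] found the order $\sigma^d\log^{1+d/2}(1/\varepsilon)$ when $\varepsilon$ is below a power of $1/\sigma$. Aggarwal and Alman [1] determined the degree needed to approximate $e^{-x}$ on a long interval by polynomials. Their degree has a transition similar to the one we meet below.
- Widom [22] found the logarithmic asymptotics of the eigenvalues of a *fixed* smooth convolution kernel on an interval. The numerical effects of the fast decay in the Gaussian case are discussed in [9].

We show that the natural variable is not $\log(1/\varepsilon)$ but

$$L:=\log\frac1{\sigma^{d/2}\varepsilon}\,,$$

and that there are three regimes. For $L\le0$ the ball behaves like a Euclidean ball of dimension about $\sigma^d$. For $0\le L\le\sigma^2$ its log covering numbers have order $\sigma^d(1+L)^{1+d/2}$. For $L\ge\sigma^2$ the factor $\sigma^d$ disappears, and the order is $L^{d+1}/\log^d(eL/\sigma^2)$.

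Our main result is more precise. On the cube, as $L\to\infty$, the log covering numbers equal $(1+o(1))\,\sigma^{2d+2}\Psi_d(L/\sigma^2)$ with an explicit function $\Psi_d$, uniformly in $\sigma\ge1$. It rests on the eigenvalue law displayed in the abstract. The difficult range is $n\asymp\sigma^2$, where neither Fourier nor Taylor expansions give the right constant. We know of no earlier explicit formula in this range.

The link between widths of analytic functions and potential theory is classical, see Fisher and Micchelli [7] and, for external fields, Saff and Totik [14]. For Toeplitz operators on compact complex manifolds, Berman and Boucksom [3] and Finski [6] describe determinants and exponentially small eigenvalues abstractly by extremal plurisubharmonic functions. Our proof follows this general principle, though it does not use their theorems. The new ingredient is that for the Gaussian kernel the extremal function, including its free boundary, can be written down.

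The results are stated in Section 2. Section 3 solves the obstacle problem, and Section 4 derives the eigenvalue law. Covering numbers are treated in Section 5 for the cube and in Section 6 for general sets. Section 7 deals with small ball probabilities.

## 2 Definitions and Results

We write $a\preceq b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\preceq a$. Constants never depend on $\sigma$, $\varepsilon$, $L$ or $n$.

For compact $X\subset\mathbb R^d$ let $B_\sigma$ be the closed unit ball of the RKHS of $k_\sigma$ over $X$. It consists of the restrictions to $X$ of the functions in the unit ball of the RKHS $H_\sigma$ over $\mathbb R^d$. By $\mathcal N(A,\varepsilon,E)$ we denote the least number of closed $\varepsilon$-balls of the normed space $E$ that cover $A$. We study

$$\mathcal H_\infty(\sigma,\varepsilon):=\log\mathcal N(B_\sigma,\varepsilon,C(X)),\qquad \mathcal H_{\rm emp}(\sigma,\varepsilon):=\sup_{n\ge1}\sup_{T\in X^n}\log\mathcal N(B_\sigma,\varepsilon,L_2(T)),$$

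where $L_2(T)$ refers to the empirical measure of $T$. Both quantities increase with $X$, and $\mathcal H_{\rm emp}\le\mathcal H_\infty$. A statement about $\mathcal H$ is meant for each of the two.

Our asymptotic results are expressed by the following functions.

**Definition 2.1** For $h>0$ and $m,t\ge0$ we put

$$\Theta(h):=\Bigl(\sum_{j=1,3,5,\dots}\frac1{\sinh^2jh}\Bigr)^{-1},\qquad\Lambda(m):=\sup_{h>0}\bigl(mh-\Theta(h)\bigr),$$

$$\Psi_d(t):=\int_{[0,\infty)^d}\Bigl(t-\sum_{i=1}^d\Lambda(x_i)\Bigr)_+dx,\qquad E_\sigma(L):=\sigma^{2d+2}\,\Psi_d(L/\sigma^2).$$

Let $I:=[-1,1]$, and let $\lambda_0(\sigma)\ge\lambda_1(\sigma)\ge\cdots$ be the eigenvalues of the integral operator of $k_\sigma$ with respect to the uniform distribution on $I$.

**Theorem 2.2** *Fix $\sigma_0>0$. As $n/\sigma\to\infty$ we have, uniformly in $\sigma\ge\sigma_0$,*

$$\log\frac1{\sigma\lambda_n(\sigma)}=(2+o(1))\,\sigma^2\Lambda(n/\sigma^2).$$

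The covering numbers over the cube are then given by a single formula.

**Theorem 2.3** *Let $X=[-1,1]^d$ and fix $\sigma_0>0$. As $L\to\infty$ we have, uniformly in $\sigma\ge\sigma_0$,*

$$\mathcal H(\sigma,\sigma^{-d/2}e^{-L})=(1+o(1))\,E_\sigma(L).$$

**Remark 2.4** The function $\Theta$ has a geometric meaning. Consider maps $g(\zeta)=\sum_{j\text{ odd}}c_j\cos j\zeta$ with real coefficients and $g(0)=1$. The mean of $2(\operatorname{Im}g)^2$ over the line $\operatorname{Im}\zeta=h$ is $\sum c_j^2\sinh^2jh$, and its least value is $\Theta(h)$. The usual Bernstein ellipse $g=\cos$ gives $\sinh^2h$ instead. Our lower bound comes from the fact that the minimizing map parametrizes a free boundary.

For general sets, including the ball used in [16], we obtain the order throughout and the exact constants at both ends.

**Theorem 2.5** *Let $X\subset\mathbb R^d$ be compact with nonempty interior. Let $\sigma\ge1$, $0<\varepsilon\le1/4$ and $L:=\log(1/(\sigma^{d/2}\varepsilon))$. With constants depending only on $X$ we have:*

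1. *If $L\le0$, then $\mathcal H_{\rm emp}(\sigma,\varepsilon)\asymp\varepsilon^{-2}$ and $\mathcal H_\infty(\sigma,\varepsilon)\asymp\varepsilon^{-2}\log(e\sigma^d\varepsilon^2)$.*
2. *If $0\le L\le\sigma^2$, then $\mathcal H(\sigma,\varepsilon)\asymp\sigma^d(1+L)^{1+d/2}$.*
3. *If $L\ge\sigma^2$, then $\mathcal H(\sigma,\varepsilon)\asymp L^{d+1}/\log^d(eL/\sigma^2)$.*

*Moreover, as $L/\sigma^2\to\infty$,*

$$\mathcal H(\sigma,\varepsilon)=(1+o(1))\,\frac{2^d}{(d+1)!}\,\frac{L^{d+1}}{\log^d(L/\sigma^2)}. \tag{2}$$

*If the boundary of $X$ has Lebesgue measure zero, then as $L\to\infty$ and $L/\sigma^2\to0$,*

$$\mathcal H(\sigma,\varepsilon)=(1+o(1))\,\frac{(2/\pi)^{d/2}\operatorname{vol}X}{\Gamma(d/2+2)}\,\sigma^dL^{1+d/2}. \tag{3}$$

This determines the best constant in any bound of the form (1), including its dependence on $p$.

**Corollary 2.6** *Let $X$ be as in Theorem 2.5 and fix $p_0<2$. For $0<p\le p_0$ and $\sigma\ge1$ we have, with constants depending only on $X$ and $p_0$,*

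$$\sup_{\varepsilon>0}\varepsilon^p\,\mathcal H(\sigma,\varepsilon)\asymp\begin{cases}p^{-1-d/2}\,\sigma^{(1-p/2)d}&\text{if }p\sigma^2\ge1,\\ p^{-1-d}\log^{-d}\bigl(e/(p\sigma^2)\bigr)&\text{if }p\sigma^2\le1.\end{cases}$$

*In particular, for fixed $0<p<2$, a bound $\mathcal H(\sigma,\varepsilon)\le c\,\sigma^{\gamma d}\varepsilon^{-p}$ for all $\sigma\ge1$ and $\varepsilon>0$ holds with some $c$ if and only if $\gamma\ge1-p/2$.*

**Remark 2.7** Thus $\delta$ can be removed from the first bound in (1), and $1-p/4$ can be replaced by $1-p/2$ in the second. Inserting the smallest admissible value $\gamma=1-p/2$ into Theorem 10.2 of [16] returns exactly the exponent in formula (4) of that paper. Hence better covering number bounds cannot improve the exponents which that theorem yields. This is a statement about the method, not a lower bound on the risk of the SVM.

**Remark 2.8** More recent analyses, such as [8], take $p$ of order $1/\log n$ and pay a factor $\log^{d+1}n$. For $\sigma^2\ge\log n$, Corollary 2.6 shows that the corresponding factor in the covering number bound is exactly of order $\log^{1+d/2}n$. We do not work out the resulting learning rates.

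Finally, let $W_\sigma$ be the centered Gaussian process on $[-1,1]^d$ with covariance $k_\sigma$ and continuous paths. Put $\varphi_\sigma(r):=-\log\Pr(\|W_\sigma\|_\infty\le r)$. The order of $\varphi_\sigma$ for fixed $\sigma$ is known [2, 12], and [21, Lem. 4.6] gives $\varphi_\sigma(r)\preceq\sigma^d\log^{d+1}(\sigma/r)$ for $\sigma\ge1$ and small $r$.

**Corollary 2.9** *As $L\to\infty$ we have $\varphi_\sigma(e^{-L})=(1+o(1))E_\sigma(L)$, uniformly in $\sigma\ge1$.*

## 3 An obstacle problem and its explicit solution

We begin with the elementary properties of the functions in Definition 2.1.

**Lemma 3.1** *The function $\Lambda$ is a convex increasing bijection of $[0,\infty)$ with $\Lambda(m)\le\pi^2m^2/32$. For each $m>0$ there is an $h>0$ with $\Theta'(h)=m$ and $\Lambda(m)=mh-\Theta(h)$. Furthermore,*

$$\frac{\Lambda(m)}{m^2}\to\frac{\pi^2}{32}\quad(m\to0),\qquad\frac{\Lambda(m)}{m\log m}\to\frac12\quad(m\to\infty), \tag{4}$$

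$$\frac{\Psi_d(t)}{t^{1+d/2}}\to\frac{(8/\pi)^{d/2}}{\Gamma(d/2+2)}\quad(t\to0),\qquad\frac{\Psi_d(t)\log^dt}{t^{d+1}}\to\frac{2^d}{(d+1)!}\quad(t\to\infty), \tag{5}$$

$$E_\sigma(L)\le E_\sigma(aL)\le a^{d+1}E_\sigma(L)\quad(a\ge1),\qquad E_\sigma(L)\succeq\sigma^dL^{1+d/2}. \tag{6}$$

**Proof:** We have $h^2/\sinh^2jh\le j^{-2}$ and $\sum_{j\text{ odd}}j^{-2}=\pi^2/8$. Hence $\Theta(h)\ge8h^2/\pi^2$, and the ratio of the two sides tends to $1$ as $h\to0$. As $h\to\infty$ we have $\Theta(h)=(1+o(1))e^{2h}/4$. Consequently, for $m>0$ the supremum defining $\Lambda(m)$ is positive and is attained at a critical point. As a supremum of affine functions $\Lambda$ is convex, and $\Lambda(0)=0$.

The two lower bounds $\Theta(h)\ge8h^2/\pi^2$ and, for $h\ge1$, $\Theta(h)\succeq e^{2h}$ give the upper estimates for $\Lambda$. The choices $h=\pi^2m/16$ and $h=\frac12\log m$ give the lower estimates in (4).

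For (5) substitute $x=\sqrt t\,x'$, respectively $x=(2t/\log t)x'$. By (4) the supports stay bounded, so dominated convergence leads to the integrals of $(1-\pi^2|x'|^2/32)_+$ and $(1-\sum x_i')_+$ over $[0,\infty)^d$. These equal $(8/\pi)^{d/2}/\Gamma(d/2+2)$ and $1/(d+1)!$.

Finally, (6) follows from $\Lambda(ax)\ge a\Lambda(x)$ for $a\ge1$ and from $\Lambda(m)\le\pi^2m^2/32$. ∎

In dimension one, an $f\in H_\sigma$ of norm one is entire and satisfies $\log|f|\le\sigma^2Q$ with $Q(z):=2(\operatorname{Im}z)^2$, see (12) below. We therefore look for a subharmonic function below $Q$ that is constant on $I$. Let $dA$ denote area measure.

**Proposition 3.2** *Let $m>0$. There are a domain $\Omega\supset I$, symmetric about the real axis and bounded by a smooth Jordan curve, a positive measure $\mu$ on $I$ of mass $m$, and a continuous function $u:\mathbb C\to\mathbb R$ such that:*

1. *$u\le Q$ everywhere, and $u=Q$ outside $\Omega$;*
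2. *$u=-\Lambda(m)$ on $I$;*
3. *$\frac1{2\pi}\Delta u=\mu+\frac2\pi\mathbf 1_{\mathbb C\setminus\Omega}\,dA$ in the sense of distributions.*

**Proof:** Take $h$ as in Lemma 3.1 and write $\Theta:=\Theta(h)$ and $\zeta=\theta+is$. All sums over $j$ run through the odd positive integers. For $|s|<2h$ we define

$$g(\zeta):=\Theta\sum_j\frac{\cos j\zeta}{\sinh^2jh},\qquad\Phi(\zeta):=\frac\Theta2\sum_{r\in\mathbb Z}\frac1{\sin(\zeta+2irh)}.$$

Both functions are $2\pi$-periodic and real on the real axis. The function $g$ is even and holomorphic, with $g(0)=1$ and $g(\pi)=-1$. The function $\Phi$ is odd, and its only singularities in the strip are simple poles at $\pi\mathbb Z$.

*Step 1: identities and signs.* For $\operatorname{Im}w>0$ we have $1/\sin w=-2i\sum_je^{ijw}$, and for $\operatorname{Im}w<0$ we have $1/\sin w=2i\sum_je^{-ijw}$. Summing the geometric series in $r$ gives $\Phi(\zeta)=\Theta\sum_j\sin(j(\zeta-ih))/\sinh jh$ for $0<s<2h$. In particular,

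$$\Phi(\theta+ih)=\Theta\sum_j\frac{\sin j\theta}{\sinh jh}=-\operatorname{Im}g(\theta+ih). \tag{7}$$

Now let $0<\theta<\pi$. For real $a$ we have

$$\operatorname{Re}\frac1{\sin(\theta+ia)}=\frac{\sin\theta\cosh a}{\cosh^2a-\cos^2\theta}>0.$$

For $a>0$ this expression equals $2\sum_je^{-ja}\sin j\theta$ and has a strictly negative derivative in $a$. Hence $\sum_jje^{-ja}\sin j\theta>0$. Furthermore,

$$\operatorname{Re}g'(\zeta)=-\Theta\sum_j\frac{j\cosh js}{\sinh^2jh}\sin j\theta,\qquad\frac{\cosh js}{\sinh^2jh}=2\sum_{r\ge1}r\bigl(e^{-j(2rh-s)}+e^{-j(2rh+s)}\bigr).$$

We conclude that

$$\operatorname{Re}\Phi>0\quad\text{and}\quad\operatorname{Re}g'<0\qquad\text{for }0<\theta<\pi,\ |s|<2h. \tag{8}$$

*Step 2: the domain.* We have $\partial_\theta\operatorname{Re}g=\partial_s\operatorname{Im}g=\operatorname{Re}g'$. So (8) shows that $g$ maps $[0,\pi]$ decreasingly onto $I$, and that $\operatorname{Im}g<0$ for $0<\theta<\pi$ and $s>0$. Also $g(-\bar\zeta)=\overline{g(\zeta)}$, and $g(is)=-g(\pi+is)>1$ for $s>0$.

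It follows that $\theta\mapsto g(\theta+ih)$ traces a Jordan curve, made of the graph of a negative function over $(-g(ih),g(ih))$, its two real endpoints and its mirror image. The curve is smooth because $g'\ne0$ on $s=h$. This follows from (8) for $\theta\notin\pi\mathbb Z$, and from the series for $g'$ otherwise. Let $\Omega$ be the interior of the curve. It contains $I$.

Consider the cylinder $Z:=\{0<s<h\}/2\pi\mathbb Z$. By the above, $g$ takes no value in $I$ on $Z$. The image of the lower boundary of $Z$ has winding number zero about every point outside $I$. By the argument principle, $g$ therefore takes each value of $\Omega\setminus I$ exactly once on $Z$, and no value outside $\overline\Omega$. Being an open map, $g$ takes no value on $\partial\Omega$ either. So $g$ maps $Z$ conformally onto $\Omega\setminus I$, and it maps the rectangle $(0,\pi)\times(0,h)$ onto the lower half of $\Omega$.

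*Step 3: the function.* The zeros of $g'$ at $\pi\mathbb Z$ cancel the poles of $\Phi$. Thus $\Phi g'$ is holomorphic for $|s|<2h$, periodic, even, and real on the real axis. Hence

$$\tilde u(\zeta):=-\Lambda(m)-4\operatorname{Im}\int_0^\zeta\Phi g'$$

is harmonic and periodic, equals $-\Lambda(m)$ for $s=0$, and satisfies $\tilde u(-\bar\zeta)=\tilde u(\zeta)$. Define $u$ on $\overline\Omega$ by $u\circ g=\tilde u$. Then $u$ is continuous and symmetric, and assertion 2 holds. With $z=x+iy=g(\zeta)$ we have

$$u_x-iu_y=4i\Phi(\zeta). \tag{9}$$

By (7) this gives $u_x=0$ and $u_y=4y$ on $\partial\Omega$. So $\nabla u=\nabla Q$ there, and $u-Q$ is constant on $\partial\Omega$.

To find the constant we average over $\theta$. By Cauchy's theorem the mean of $\partial_s\tilde u=-4\operatorname{Re}(\Phi g')$ does not depend on $s$. Evaluating it at $s=h$ with (7) gives

$$\frac1{2\pi}\int_{-\pi}^\pi\partial_s\tilde u\,d\theta=2\Theta^2\sum_j\frac{j\cosh jh}{\sinh^3jh}=\Theta'(h)=m. \tag{10}$$

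Therefore the mean of $\tilde u$ at $s=h$ is $mh-\Lambda(m)=\Theta$. By (7) the mean of $Q\circ g$ at $s=h$ is $\Theta^2\sum_j\sinh^{-2}jh=\Theta$ as well. Hence $u=Q$ on $\partial\Omega$. We extend $u$ by $Q$ outside $\Omega$, and the extension is $C^1$ across $\partial\Omega$.

Away from $I$, assertion 3 now follows from $\Delta Q=4$. For a test function $\chi$ supported in $\Omega$, conformal invariance and Green's formula on $Z$ yield

$$\int u\,\Delta\chi\,dA=\int_{-\pi}^\pi\chi(g(\theta))\,\partial_s\tilde u(\theta)\,d\theta.$$

The other boundary term vanishes, since $\tilde u$ is constant and $\partial_s(\chi\circ g)$ is odd on $s=0$. So assertion 3 holds with $\mu$ the image of $-\frac2\pi\Phi(\theta)g'(\theta)\,d\theta$ under $g$. This measure is positive by (8), and it has mass $m$ by (10).

*Step 4: the inequality $u\le Q$.* By (9) we have $\partial_y(Q-u)=4(\operatorname{Im}g+\operatorname{Re}\Phi)$. The right hand side is harmonic on the rectangle $(0,\pi)\times(0,h)$, and it vanishes on the upper side by (7). On the other three sides $\operatorname{Im}g=0$, while $\operatorname{Re}\Phi>0$ throughout the rectangle. So its lower limit is nonnegative at every boundary point, and it is nonnegative by the minimum principle.

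Each point in the lower half of $\Omega$ is reached from $\partial\Omega$ by moving vertically upwards inside that half. Hence $Q-u\ge0$ there. Symmetry and continuity give assertion 1. ∎

## 4 Bounding the eigenvalues: proof of Theorem 2.2

Except in Lemma 4.3 we have $d=1$ in this section. By [18], $H_\sigma$ consists of the functions $f(z)=e^{-\sigma^2z^2}F(z)$, where $F(z)=\sum_{j\ge0}a_jz^j$ has real coefficients and

$$\|f\|_{H_\sigma}^2=\sum_{j\ge0}\frac{j!\,a_j^2}{(2\sigma^2)^j}=\frac{2\sigma^2}\pi\int_{\mathbb C}|F(z)|^2e^{-2\sigma^2|z|^2}dA<\infty. \tag{11}$$

The Cauchy–Schwarz inequality gives

$$|f(z)|\le\|f\|_{H_\sigma}\,e^{\sigma^2Q(z)}. \tag{12}$$

Let $\|\cdot\|_2$ be the $L_2$-norm of the uniform distribution on $I$. We use the min-max principle in the following form. If $\|f\|_2^2\le c\|f\|_{H_\sigma}^2$ on a subspace of codimension at most $n$, then $\lambda_n\le c$. If the reverse inequality holds on a subspace of dimension $n+1$, then $\lambda_n\ge c$.

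We also need Nikolskii's inequality, which follows from the Legendre expansion. For a polynomial $F$ of degree at most $N$ and an interval $J$,

$$\max_J|F|^2\le\frac{(N+1)^2}{|J|}\int_J|F|^2. \tag{13}$$

### 4.1 The transition range

For a compactly supported finite measure $\rho$ we write $U^\rho(z):=\int\log|z-w|\,d\rho(w)$. The following discretization is standard, cf. [14].

**Lemma 4.1** *Let $\rho$ be symmetric about the real axis, with compact support $K$ and continuous $U^\rho$. Then there are real monic polynomials $P_\sigma$ of degree at most $\sigma^2\rho(K)$, with zeros in $K$, such that as $\sigma\to\infty$:*

1. *$\sigma^{-2}\log|P_\sigma|\to U^\rho$ uniformly on compact sets disjoint from $K$;*
2. *$\sigma^{-2}\log|P_\sigma|\le U^\rho+o(1)$ uniformly on $\mathbb C$.*

**Proof:** Choose at most $\sigma^2\rho(K)$ zeros in $K$, symmetric under conjugation, whose counting measure divided by $\sigma^2$ converges weakly to $\rho$. This gives assertion 1.

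Let $D$ be a closed disc containing $K$ in its interior. Replace the logarithmic kernel by the larger continuous kernel $\log\max\{|z-w|,\delta\}$. For fixed $\delta$ the modified potentials converge uniformly on $D$. By Dini's theorem the modified potential of $\rho$ tends to $U^\rho$ uniformly on $D$ as $\delta\to0$. This proves assertion 2 on $D$. Outside $D$ it follows from the maximum principle, since the bound on the degree makes $\sigma^{-2}\log|P_\sigma|-U^\rho$ bounded above at infinity. ∎

**Proposition 4.2** *If $\sigma\to\infty$ and $n/\sigma^2\to m\in(0,\infty)$, then $\sigma^{-2}\log\lambda_n(\sigma)\to-2\Lambda(m)$.*

**Proof:** Since $\lambda_n$ decreases in $n$ and $\Lambda$ is continuous, it suffices to treat $n=\lfloor m\sigma^2\rfloor$. Take $\Omega$, $\mu$ and $u$ from Proposition 3.2, and write $\tau:=\Lambda(m)$. By the Riesz decomposition, $v:=u-U^\mu$ is harmonic in $\Omega$. In particular $U^\mu$ is continuous on $\mathbb C$. All $o(1)$-terms below are uniform in $f$.

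*Upper bound.* Let $P$ be the polynomial of Lemma 4.1 for $\mu$. The functions $f\in H_\sigma$ for which $f/P$ is entire form a subspace of codimension at most $n$. Let $f$ be such a function with norm one. The function $\sigma^{-2}\log|f/P|-v$ is subharmonic in $\Omega$. On $\partial\Omega$, (12) and Lemma 4.1 bound it by $Q-U^\mu-v+o(1)=o(1)$. The same bound then holds in $\Omega$. On $I$ we obtain

$$\sigma^{-2}\log|f|\le v+\sigma^{-2}\log|P|+o(1)\le v+U^\mu+o(1)=-\tau+o(1).$$

Hence $\lambda_n\le\exp(-2\sigma^2(\tau-o(1)))$.

*Lower bound.* Fix a disc $D=\{|z|\le R\}$ containing $\overline\Omega$ in its interior, and let $\nu:=\frac2\pi\mathbf 1_{D\setminus\Omega}\,dA$. Define

$$w(z):=\begin{cases}u(z)+\operatorname{Re}z^2&\text{if }|z|\le R,\\ R^2+2R^2\log(|z|/R)&\text{if }|z|>R.\end{cases}$$

Since $Q(z)+\operatorname{Re}z^2=|z|^2$, Proposition 3.2 shows that $w\le|z|^2$, that $w$ is $C^1$ across $\partial D$, and that $\frac1{2\pi}\Delta w=\mu+\nu$. Thus $w-U^\mu-U^\nu$ is harmonic on $\mathbb C$ and has at most logarithmic growth. It is therefore a constant $c$.

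Now let $P$ be the polynomial of Lemma 4.1 for $\nu$. Consider the $(n+1)$-dimensional space of functions $f=e^{-\sigma^2z^2}PG$, where $G$ is a real polynomial of degree at most $n$. Assume that $\max_I|f|=1$. The set $I$ is disjoint from the support of $\nu$, and $w(x)=x^2-\tau$ on $I$. So on $I$ we have

$$\sigma^{-2}\log|G|\le x^2-U^\nu+o(1)=U^\mu+c+\tau+o(1).$$

The function $\sigma^{-2}\log|G|-U^\mu$ is subharmonic outside $I$. It is bounded above at infinity because $n\le m\sigma^2$. Hence the last bound holds on all of $\mathbb C$. Adding assertion 2 of Lemma 4.1 gives $\sigma^{-2}\log|PG|\le w+\tau+o(1)$ on $\mathbb C$. By (11) and $w\le|z|^2$ we find, for $\sigma\ge1$,

$$\|f\|_{H_\sigma}^2\le e^{2\sigma^2(\tau+o(1))}\,\frac{2\sigma^2}\pi\int_{\mathbb C}e^{2(w-|z|^2)}dA=e^{2\sigma^2(\tau+o(1))}.$$

On the other hand, let $J\subset I$ be an interval of length $\sigma^{-2}$ containing a point where $|f|=1$. The factor $e^{-\sigma^2x^2}$ varies on $J$ by at most a factor $e^2$, and $PG$ has degree $O(\sigma^2)$. So (13) yields $\|f\|_2^2\succeq\sigma^{-6}$. Hence $\lambda_n\ge\exp(-2\sigma^2(\tau+o(1)))$. ∎

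### 4.2 The two extreme ranges

Here classical arguments suffice. The first is an inequality of Berezin–Lieb type. We state it in any dimension because it is needed again in Section 6.

**Lemma 4.3** *Let $X'\subset\mathbb R^d$ be a union of $N$ cubes of side $a$ with disjoint interiors. Let $\kappa_0\le\kappa_1\le\cdots$ list the numbers $\pi^2|j|^2/a^2$, $j\in\{1,2,\dots\}^d$, each $N$ times. Then the eigenvalues $\lambda'_0\ge\lambda'_1\ge\cdots$ of $k_\sigma$ for the uniform distribution on $X'$ satisfy*

$$\lambda'_n\ge\frac{\pi^{d/2}}{Na^d\sigma^d}\,e^{-\kappa_n/(4\sigma^2)}.$$

**Proof:** The $\kappa_n$ are the Dirichlet eigenvalues of the individual cubes. Extend the eigenfunctions by zero. A function $\psi$ in the span of the first $n+1$ of them with $\int\psi^2=1$ satisfies $\int|\nabla\psi|^2\le\kappa_n$. The kernel acts as the Fourier multiplier $\pi^{d/2}\sigma^{-d}e^{-|\xi|^2/(4\sigma^2)}$. Plancherel's theorem and Jensen's inequality therefore give

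$$\iint k_\sigma(x,x')\psi(x)\psi(x')\,dx\,dx'\ge\pi^{d/2}\sigma^{-d}e^{-\kappa_n/(4\sigma^2)}.$$

Now apply the min-max principle and divide by the volume $Na^d$. ∎

**Lemma 4.4** *For all $\sigma>0$ and $n\ge1$ we have*

$$\frac{\sqrt\pi}2\exp\Bigl(-\frac{\pi^2(n+1)^2}{16\sigma^2}\Bigr)\le\sigma\lambda_n\le\sqrt\pi\exp\Bigl(-\frac{\pi^2n^2}{4(2\sigma+n/\sigma)^2}\Bigr). \tag{14}$$

*If $n\ge4\sigma^2$, then with an absolute constant $c>0$,*

$$(c\sigma^2/n)^n\le\lambda_n\le(4e\sigma^2/n)^n. \tag{15}$$

**Proof:** The lower bound in (14) is Lemma 4.3. For the upper bound note that the $2\sigma\lambda_n$ are the eigenvalues of $k_1$ on $[-\sigma,\sigma]$ with Lebesgue measure. Put $\ell:=n/\sigma$ and periodize $k_1$ with period $\Pi:=2\sigma+\ell$. On the circle of length $\Pi$ the periodized kernel has the eigenvalues $\sqrt\pi e^{-\pi^2j^2/\Pi^2}$, $j\in\mathbb Z$. So the eigenvalue with index $n$ of its compression to $[-\sigma,\sigma]$ is at most $\sqrt\pi e^{-\pi^2n^2/(4\Pi^2)}$.

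On $[-\sigma,\sigma]$ the two kernels differ by a nonnegative symmetric kernel whose row integrals are at most $\int_{|v|\ge\ell}e^{-v^2}dv\le\sqrt\pi e^{-\ell^2}$. This number bounds the norm of the difference of the operators. Since $\ell^2\ge\pi^2n^2/(4\Pi^2)$, we obtain (14).

If $f$ has norm one and vanishes to order $n$ at $0$, then (12) and the Schwarz lemma give $|f|\le R^{-n}e^{2\sigma^2R^2}$ on $I$ for every $R\ge1$. The choice $R^2=n/(4\sigma^2)$ proves the upper bound in (15).

For the lower bound let $f=e^{-\sigma^2z^2}F$ with $\deg F\le n$. We use (11), then Bernstein's inequality $\max_{|z|=1}|F|\le(1+\sqrt2)^n\max_I|F|$, and then (13). This gives

$$\|f\|_{H_\sigma}^2\le(n/\sigma^2)^n\max_{|z|=1}|F|^2\le(n/\sigma^2)^n(1+\sqrt2)^{2n}(n+1)^2e^{2\sigma^2}\|f\|_2^2,$$

and we have $(n+1)^2e^{2\sigma^2}\le(4\sqrt e)^n$. ∎

**Proof of Theorem 2.2:** It suffices to consider sequences with $\sigma\ge\sigma_0$ and $n/\sigma\to\infty$ along which $n/\sigma^2$ converges in $[0,\infty]$.

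If the limit is $0$, then (14) gives $\log(1/(\sigma\lambda_n))=(1+o(1))\pi^2n^2/(16\sigma^2)$. If the limit is $\infty$, then $|\log\sigma|=O(\log n)$, and (15) gives $\log(1/(\sigma\lambda_n))=(1+o(1))\,n\log(n/\sigma^2)$. In both cases the assertion follows from (4).

If the limit is positive and finite, then $\sigma\to\infty$, and the assertion follows from Proposition 4.2. ∎

## 5 From eigenvalues to covering numbers: proof of Theorem 2.3

We first recall the volume bounds for ellipsoids.

**Lemma 5.1** *Let $\rho$ be a probability measure on the compact set $X$. Let $s_j^2$ be the eigenvalues of $k_\sigma$ on $L_2(\rho)$, and put $S(\varepsilon):=\sum_j\log^+(s_j/\varepsilon)$. Then*

$$S(\varepsilon)\le\log\mathcal N(B_\sigma,\varepsilon,L_2(\rho))\le S(\varepsilon/6)\qquad\text{and}\qquad S(2\varepsilon)\le\mathcal H_{\rm emp}(\sigma,\varepsilon).$$

**Proof:** In $L_2(\rho)$ the set $B_\sigma$ is an ellipsoid with semi-axes $s_j$. Projecting onto the axes with $s_j>\varepsilon$ and comparing volumes gives the lower bound.

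For the upper bound discard the axes with $s_j<\varepsilon/2$, which costs at most $\varepsilon/2$ in the radius. The remaining ellipsoid contains a ball of radius $\varepsilon/2$. By the usual packing argument it has an $\varepsilon/2$-net of size at most $\prod(6s_j/\varepsilon)$.

Finally, take a maximal subset of $B_\sigma$ with mutual $L_2(\rho)$-distances greater than $2\varepsilon$. It is finite, and it is a $2\varepsilon$-net. By the law of large numbers its distances remain greater than $2\varepsilon$ in $L_2(T)$ for some sample $T$. ∎

The passage to the supremum norm must not cost a factor $\log\sigma$. We achieve this with the next lemma, whose counting argument is the one behind Schütt's theorem [15]. Put $X_\sigma:=[-\sigma,\sigma]^d$ with $\sigma\ge\sigma_0$, and split $X_\sigma$ into $M:=\lceil2\sigma\rceil^d\asymp\sigma^d$ congruent cubes $J$. Their sides lie between $\min\{2\sigma_0,1/2\}$ and $1$.

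**Lemma 5.2** *Let $U$ be the unit ball of the Sobolev space $W_2^d(X_\sigma)$. For all $\varepsilon>0$ and $\sigma\ge\sigma_0$ we have*

$$\log\mathcal N(U,\varepsilon,C(X_\sigma))\preceq\varepsilon^{-2}\log(e+\sigma^d\varepsilon^2).$$

**Proof:** On each $J$ we have $\|f\|_\infty\le C_0\|f\|_{W_2^d(J)}$ with a uniform constant $C_0\ge1$. By Birman and Solomyak [4], the ball of radius $r$ in $W_2^d(J)$ has log covering number $\preceq r/\varepsilon$ at radius $\varepsilon$ in $C(J)$.

Let $\varepsilon\le1$ and $K:=\lfloor\varepsilon^{-2}\rfloor$. To $f\in U$ we assign the integers $k_J:=\lfloor\varepsilon^{-2}\|f\|^2_{W_2^d(J)}\rfloor$. Their sum is at most $K$, so at most $\binom{M+K}K\le(e(1+M/K))^K$ patterns occur. Fix one of them. If $k_J=0$, then $|f|\le C_0\varepsilon$ on $J$. If $k_J\ge1$, the restrictions to $J$ have an $\varepsilon$-net of log size $\preceq\sqrt{k_J+1}\le2k_J$.

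So $U$ splits into sets of diameter at most $2C_0\varepsilon$, and the logarithm of their number is $\preceq K\log(e+M/K)$. Rescaling $\varepsilon$ gives the assertion, since one ball suffices for radii above $C_0$. ∎

For $f\in H_\sigma$ write $\tilde f(x):=f(x/\sigma)$. Then $\|\tilde f\|_{H_1}=\|f\|_{H_\sigma}$, and the Fourier description of $H_1$ gives

$$\|\tilde f\|_{W_2^k(X_\sigma)}\le C_k\|f\|_{H_\sigma},\qquad k\ge0. \tag{16}$$

Together with Lemma 5.2 this shows, for $X=[-1,1]^d$ and all $\varepsilon>0$,

$$\mathcal H_\infty(\sigma,\varepsilon)\preceq\varepsilon^{-2}\log(e+\sigma^d\varepsilon^2). \tag{17}$$

**Proof of Theorem 2.3:** Put $t_n:=\frac12\log(1/(\sigma\lambda_n))$ and $\Lambda_\sigma(x):=\sigma^2\Lambda(x/\sigma^2)$. The row integrals of the kernel give $\sigma\lambda_0\le\sqrt\pi/2$, so $t_n>0$. We claim that for every $\delta\in(0,1)$ there is a $C_\delta$ with

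$$(1-\delta)\Lambda_\sigma(x)-C_\delta\le t_{\lfloor x\rfloor}\le(1+\delta)\Lambda_\sigma(x)+C_\delta,\qquad x\ge0,\ \sigma\ge\sigma_0. \tag{18}$$

Indeed, continuity and (4) imply that $\Lambda(am)/\Lambda(m)\to1$ as $a\to1$, uniformly in $m>0$. So Theorem 2.2 gives (18) without the constant for $x\ge K\sigma$, if $K$ is large. For $x\le K\sigma$, monotonicity shows that both $t_{\lfloor x\rfloor}$ and $\Lambda_\sigma(x)$ lie between $0$ and $2\Lambda_\sigma(K\sigma)\le\pi^2K^2/16$. This proves the claim.

Let $\rho$ be the uniform distribution on the cube. Its eigenvalues are the products $\lambda_{n_1}\cdots\lambda_{n_d}$, and therefore

$$S(\sigma^{-d/2}e^{-L})=\int_{[0,\infty)^d}\Bigl(L-\sum_it_{\lfloor x_i\rfloor}\Bigr)_+dx,\qquad E_\sigma(L)=\int_{[0,\infty)^d}\Bigl(L-\sum_i\Lambda_\sigma(x_i)\Bigr)_+dx.$$

By (18) the first integral lies between $(1+\delta)E_\sigma\bigl(\frac{L-dC_\delta}{1+\delta}\bigr)$ and $(1-\delta)E_\sigma\bigl(\frac{L+dC_\delta}{1-\delta}\bigr)$ for large $L$. Since $\delta$ is arbitrary, (6) yields

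$$S(\sigma^{-d/2}e^{-L})=(1+o(1))E_\sigma(L) \tag{19}$$

uniformly in $\sigma\ge\sigma_0$. With Lemma 5.1 and (6) this gives the lower bound for $\mathcal H_{\rm emp}$.

It remains to bound $\mathcal H_\infty$ from above. Fix an integer $k>d$. The interpolation inequality

$$\|\tilde f\|_{W_2^d}\le C\|\tilde f\|_{L_2}^{1-d/k}\|\tilde f\|_{W_2^k}^{d/k}$$

holds on each cube $J$. By Hölder's inequality it holds on $X_\sigma$ with a constant independent of $\sigma$.

Given $L'$, Lemma 5.1 splits $B_\sigma$ into at most $\exp S(\sigma^{-d/2}e^{-L'}/6)$ pieces of $L_2(\rho)$-diameter at most $2\sigma^{-d/2}e^{-L'}$. If $f$ is the difference of two elements of one piece, then $\|\tilde f\|_{L_2(X_\sigma)}\le2^{1+d/2}e^{-L'}$. By (16) and interpolation, $\|\tilde f\|_{W_2^d}\le C_k'e^{-(1-d/k)L'}$.

Choose $L':=\frac k{k-d}(L+\log C_k')$. After rescaling, each piece then lies in a translate of $e^{-L}U$. By Lemma 5.2 it can be covered in the supremum norm by $e^{O(\sigma^d)}$ balls of radius $\sigma^{-d/2}e^{-L}$. From (19) and (6) we obtain

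$$\mathcal H_\infty(\sigma,\sigma^{-d/2}e^{-L})\le(1+o(1))E_\sigma(L')+O(\sigma^d)\le\Bigl(\bigl(\tfrac k{k-d}\bigr)^{d+1}+o(1)\Bigr)E_\sigma(L).$$

Since $k$ is arbitrary, the proof is complete. ∎

## 6 Covering numbers on general sets: proof of Theorem 2.5

A cube of side $a$ is carried to $[-1,1]^d$ by a similarity. This replaces $\sigma$ by $a\sigma/2$ and changes $L$ by a constant. Since $X$ contains a cube and is contained in one, Theorem 2.3 bounds $\mathcal H$ from both sides, and (17) holds for $X$. Note also that (5) gives, for $L\ge1/2$ and $\sigma\ge1$,

$$E_\sigma(L)\asymp\begin{cases}\sigma^dL^{1+d/2}&\text{if }L\le\sigma^2,\\ L^{d+1}/\log^d(eL/\sigma^2)&\text{if }L\ge\sigma^2.\end{cases} \tag{20}$$

**Proof of Theorem 2.5:** *Large $L$.* By (5), $E_\sigma(L)$ changes by a bounded factor when $\sigma$ and $L$ do. So the comparison with cubes and (20) prove assertions 2 and 3 for $L\ge L_0$, where $L_0$ depends on $X$. The right hand side of (2) is asymptotically unchanged when $\sigma$ is multiplied by a constant and a constant is added to $L$. Hence (2) follows from (5) in the same way.

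*The range $L\le L_0$.* The upper bound for $\mathcal H_\infty$ is (17). For $0\le L\le L_0$ it has order $\sigma^d$, as do the expressions in assertions 2 and 3. For any probability measure on $X$ we have $\sum s_j^2=1$. Since $\log^+v\le v^2/2$, Lemma 5.1 gives $\mathcal H_{\rm emp}\le18\varepsilon^{-2}$.

For the lower bounds choose $K$ with $\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-K^2|j|^2}\le1/2$. A cube inside $X$ contains $M\ge1$ points of a grid of mesh $K/\sigma$, with $M\asymp\sigma^d$. All eigenvalues of their Gram matrix are at least $1/2$. Hence every vector in $\mathbb R^M$ of Euclidean norm at most $2^{-1/2}$ is the vector of values of some $f\in B_\sigma$. Put

$$k:=\min\{M,\lfloor1/(16\varepsilon^2)\rfloor\}\ge1,\qquad\text{so that}\qquad k\asymp\min\{\sigma^d,\varepsilon^{-2}\}.$$

If $T$ consists of $k$ of the grid points, a volume comparison gives $\mathcal N(B_\sigma,\varepsilon,L_2(T))\ge(\varepsilon\sqrt{2k})^{-k}\ge8^{k/2}$. Thus $\mathcal H_{\rm emp}\ge k$. This settles $\mathcal H_{\rm emp}$ for $L\le0$, and both quantities for $0\le L\le L_0$.

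Next consider the vectors with $k$ entries equal to $\pm(2k)^{-1/2}$ and all others zero. There are $2^k\binom Mk\ge(2M/k)^k$ of them, and their mutual distances in the maximum norm exceed $2\varepsilon$. Hence $\mathcal H_\infty\ge k\log(2M/k)$. For $L\le0$ this has order $\varepsilon^{-2}\log(e\sigma^d\varepsilon^2)$.

*Proof of (3).* Let $c_d:=(2/\pi)^{d/2}/\Gamma(d/2+2)$. By Theorem 2.3 and (5), a cube of side $a$ has $\mathcal H_\infty=(1+o(1))c_da^d\sigma^dL^{1+d/2}$ in the regime of (3). Suppose that $X$ is covered by $N$ such cubes. Combining $\varepsilon/2$-nets over the cubes splits $B_\sigma$ into sets of diameter at most $\varepsilon$. Therefore

$$\mathcal H_\infty(\sigma,\varepsilon)\le(1+o(1))\,c_dNa^d\sigma^dL^{1+d/2}.$$

Suppose instead that $X$ contains $N$ such cubes with disjoint interiors. Lemmas 4.3 and 5.1 give

$$\mathcal H_{\rm emp}(\sigma,\varepsilon)\ge N\sum_{j\in\{1,2,\dots\}^d}\Bigl(L-O(1)-\frac{\pi^2|j|^2}{8a^2\sigma^2}\Bigr)_+=(1+o(1))\,c_dNa^d\sigma^dL^{1+d/2},$$

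where the sum is evaluated as a Riemann sum with mesh of order $1/(\sigma\sqrt L)$. Since the boundary of $X$ is a null set, $Na^d$ can be made arbitrarily close to $\operatorname{vol}X$ in both constructions. ∎

**Proof of Corollary 2.6:** We show that the supremum has order $\sigma^{-pd/2}E_\sigma(1/p)$. The assertion then follows from (20), because $\sigma^{-pd/2}\asymp1$ when $p\sigma^2\le1$.

First let $v:=\sigma^d\varepsilon^2\ge1/16$. By (17), $p\le p_0<2$ and (6),

$$\varepsilon^p\mathcal H(\sigma,\varepsilon)\preceq\sigma^{(1-p/2)d}\,v^{p/2-1}\log(e+v)\preceq\sigma^{(1-p/2)d}\preceq\sigma^{-pd/2}E_\sigma(1/p).$$

For $v\le1/16$, that is $L\ge\log4$, Theorem 2.5 and (20) give $\varepsilon^p\mathcal H(\sigma,\varepsilon)\asymp\sigma^{-pd/2}e^{-pL}E_\sigma(L)$. By (6),

$$e^{-pL}E_\sigma(L)\le e^{-pL}\max\{1,pL\}^{d+1}E_\sigma(1/p)\preceq E_\sigma(1/p).$$

The choice $L=3/p>\log4$ gives the matching lower bound. ∎

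## 7 Small ball probabilities: proof of Corollary 2.9

We use two inequalities of Kuelbs and Li [11], which hold for every centered Gaussian measure on a separable Banach space. In our notation they state that for all $r,R>0$,

$$\mathcal H_\infty(\sigma,2r/R)\le\frac{R^2}2+\varphi_\sigma(r),\qquad\varphi_\sigma(2r)\le\log2+\mathcal H_\infty\Bigl(\sigma,\frac r{\sqrt{2\varphi_\sigma(r)}}\Bigr). \tag{21}$$

**Proof of Corollary 2.9:** Take $r=e^{-L}$ and $R=\sigma^{d/2}$ in the first inequality. Theorem 2.3 and (6) give

$$\varphi_\sigma(e^{-L})\ge(1+o(1))E_\sigma(L)-\sigma^d/2=(1+o(1))E_\sigma(L).$$

For the upper bound split $[-1,1]^d$ into $\lceil\sigma\rceil^d$ congruent cubes. Royen's theorem [13] states that symmetric convex events of a centered Gaussian vector are nonnegatively correlated. By continuity of the paths it applies to the events that $|W_\sigma|\le r$ on the individual cubes. With stationarity it gives $\varphi_\sigma(r)\le\lceil\sigma\rceil^d\varphi_1(r)$.

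The bound from [21] quoted in Section 2 shows $\varphi_1(e^{-L})\preceq L^{d+1}$ for large $L$. So for $2r=e^{-L}$ the radius in the second inequality of (21) is at least $\sigma^{-d/2}e^{-L-C\log L}$. Theorem 2.3 and (6) now yield

$$\varphi_\sigma(e^{-L})\le\log2+(1+o(1))E_\sigma(L+C\log L)=(1+o(1))E_\sigma(L). \qquad ∎$$
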